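\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\oD}{\overline{D}}
\newcommand{\oB}{\overline{B}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\mloc}{m_{\mathrm{loc}}}
\newcommand{\mglob}{m_{\mathrm{glob}}}

\title{\textbf{Local injectivity is global for nonlinear integral layers\\ of neural operators}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A locally invertible map of $\R^n$, $n\ge2$, need not be injective. We show that nonlinear integral layers of neural operators, $u\mapsto Wu+\int_D f(\cdot,y,u(y))\,dy$, behave differently: with $W$ invertible, such a layer is injective if and only if it is locally injective. This holds for any number of channels and for kernels that are merely continuous, on the whole space as well as on balls and boxes. No properness, coercivity, monotonicity or bound on the inverse derivative is assumed. The proof rests on a vector-valued Rolle theorem, obtained from rapid oscillations and the Leray--Schauder degree. As consequences, the injectivity assumption in the inversion theorem of Furuya, Puthawala, Lassas and de Hoop is redundant, the analogue of the real Jacobian conjecture is true for polynomial layers of finite rank, and a semilinear elliptic system whose linearizations are all nondegenerate has at most one solution. On a grid of $N$ points the principle fails as soon as there are $n\ge2$ channels. We determine by how much: the largest possible gap between the local and global stability constants is of order $\sqrt{\min(n,N)}/N$. Finally, explicit examples show that the principle fails for subnetworks of two layers, for kernels that also depend on $u(x)$, and for layers that add channels.
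\end{abstract}

\section{Introduction}

This work connects injective neural operators with the classical problem of global inversion. Neural operators \cite{kovachki} are networks whose inputs and outputs are functions. When they serve as decoders, or as surrogate forward maps in inverse problems, one wants them to be injective. Injectivity concerns all pairs of inputs, however far apart, whereas the information at hand, such as a derivative, is local.

Furuya, Puthawala, Lassas and de Hoop \cite[Theorem 3]{furuya23} construct the inverse of the layer
\begin{equation}\label{eq:source}
F(u)(x)=W(x)u(x)+\int_D k(x,y,u(y))\,u(y)\,dy
\end{equation}
under a local hypothesis, that every Fr\'echet derivative of $F$ is injective, and a global one, that $F$ is a bijection. We ask how much of the second hypothesis is already contained in the first. Finite-dimensional experience suggests that very little is. With several channels and a one-point grid, the same type of layer can be the complex exponential. In function space, however, the local hypothesis implies injectivity. The reason is that an input may oscillate rapidly in $y$, so that a single input samples the entire segment between two others.

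\subsection{Our contribution}

\begin{itemize}
\item[(A)] We prove a Rolle theorem for nonlinear integral layers with any number of channels (Theorem~\ref{thm:rolle}), and deduce that local and global injectivity are equivalent (Theorem~\ref{thm:main}). The kernel need not be differentiable, so it may be a ReLU network. We apply this to the layer \eqref{eq:source}, to polynomial kernels and to elliptic systems (Section~\ref{sec:single}).

\item[(B)] We compare the local and global stability constants of a layer. In function space they are equal (Proposition~\ref{prop:stability}). On a grid we bound their difference, with optimal dependence on both the number of grid points and the number of channels (Theorem~\ref{thm:grid}).

\item[(C)] We show that (A) does not extend to the larger classes considered in \cite{furuya23}. There are smooth one-channel local diffeomorphisms that are not injective, both among compositions of two layers \eqref{eq:source} and among single layers with kernels $k(x,y,u(x),u(y))$ (Theorem~\ref{thm:counter}).
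\end{itemize}

\subsection{Related works}

For neural operators with nonlinear kernels, injectivity has been obtained from a contraction property or a Volterra structure \cite{furuya23}, and from strong monotonicity \cite{furuya24}. These conditions are sufficient but not necessary. In finite dimensions a nonvanishing Jacobian does not give injectivity, even for polynomial maps \cite{pinchuk}. Chen and Jiang \cite{chen} conjectured that it does for shallow sigmoid networks on $\R^n$, and proved this for at most $n+1$ hidden units. That is a different class of maps from ours.

General global inversion theorems add a further hypothesis to local invertibility. It may be properness or a bound on the inverse derivative \cite{plastock,demarco}, a coercive auxiliary function \cite{zampieri}, a Palais--Smale condition \cite{idczak,galewski}, or positivity of principal minors \cite{gale}. A recent theorem of Bors and Sta\'nczy \cite{bors} allows singular derivatives but retains the Palais--Smale condition. On a ball, even uniform bounds on the derivative and its inverse give injectivity only on a smaller ball in general \cite{john}. To our knowledge it has not been observed that, for the operators considered here, injectivity requires none of these hypotheses.

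Our tools have a long history. That integrals over an atomless space produce convex sets goes back to Lyapunov \cite{lyapunov}, and Kokurin \cite{kokurin} proved that Urysohn integral operators map pointwise constrained sets to sets with convex closure. Proposition~\ref{prop:stability} is an application of this principle. Theorems~\ref{thm:rolle} and \ref{thm:main} do not follow from it alone, as Example~\ref{ex:expanding} shows. Combining rapid oscillations with a fixed point argument is familiar from relaxed control \cite{warga}, and degree theory was used for uniqueness in integral equations by Rothe \cite{rothe}. Our shortening of chords is modeled on L\'evy's universal chord theorem for real functions \cite{levy}. The grid estimate uses a version, for selections from sets, of Banaszczyk's balancing theorem for ellipsoids \cite{banaszczyk}. For the Euclidean ball such versions are in \cite{starr,ambrus}.

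\subsection{Layers considered and notation}

Let $D\subset\R^d$ be bounded and open, and let $\Omega\subset\R^n$ be open and convex, both nonempty. We write $X=C(\oD;\R^n)$, with norm $\|\cdot\|_\infty$ and open and closed balls $B(u,r)$ and $\oB(u,r)$. The norm of $L^2(D)^n$ is $\|\cdot\|_2$.

\begin{definition}[Urysohn layer]\label{def:layer}
A kernel $f:\oD\times D\times\Omega\to\R^n$ is \emph{admissible} if, for every compact $Q\subset\Omega$, the map $x\mapsto f(x,\cdot,\cdot)$ is continuous from $\oD$ to $L^1(D;C(Q;\R^n))$. It is a \emph{$C^1$ kernel} if in addition $f(x,y,s)$ is continuously differentiable in $s$ and the columns of $\partial_sf$ are admissible. A \emph{Urysohn layer} is an operator
\begin{equation}\label{eq:layer}
F(u)(x)=W(x)u(x)+K(u)(x),\qquad K(u)(x)=\int_D f(x,y,u(y))\,dy,
\end{equation}
where $f$ is admissible and $W\in C(\oD;\mathrm{GL}_n(\R))$.
\end{definition}

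Every continuous function on $\oD\times\oD\times\Omega$ is admissible, in particular every neural network in $(x,y,s)$ with continuous activations. It remains admissible after multiplication by the Volterra cutoff $\mathbf 1_{\{y\le x\}}$. A continuous bias can be absorbed in $f$, and \eqref{eq:source} is the case $f=k(x,y,s)s$.

We consider $F$ on \emph{input sets}
\begin{equation}\label{eq:U}
U=\{u\in X:\ u(\oD)\subset\Omega,\ \|u-u_*\|_2<R\},\qquad u_*\in L^2(D)^n,\quad 0<R\le\infty .
\end{equation}
These are open and convex, and $X$ itself is one of them. A map is \emph{locally injective} if it is injective on some neighborhood of each point. For a $C^1$ kernel, $F:U\to X$ is continuously differentiable with derivative
\[
A_uw(x)=W(x)w(x)+\int_D\partial_sf(x,y,u(y))\,w(y)\,dy .
\]
This is a compact perturbation of $W$ (see Lemma~\ref{lem:compact}). Thus, if $A_u$ is injective, then it is invertible and $F$ is a diffeomorphism near $u$.

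\section{Local and global injectivity of a single layer}\label{sec:single}

We first show that two inputs with equal output can be replaced by two much closer ones. Repeating this step leads to the main theorem, after which we give some consequences.

\subsection{A Rolle theorem for nonlinear kernels}

If a continuous real function has a horizontal chord, then it has one that is exactly $q$ times shorter, for each integer $q\ge2$ \cite{levy}. If it is differentiable, then it has a horizontal tangent. Both statements fail for maps of the plane. For Urysohn layers they hold in the following form, in which the intermediate point depends on $y$ and the direction is allowed to move slightly.

\begin{theorem}\label{thm:rolle}
Let $F$ be a Urysohn layer and $U$ an input set. Let $u,v\in U$ be distinct with $F(u)=F(v)$, and assume that $F$ is injective on a neighborhood of $v$. Then there is $\rho>0$ such that the following hold for every $\delta>0$.
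\begin{itemize}
\item[(i)] For every integer $q\ge2$ there are a nonzero $w\in B(v-u,\delta)$ and a smooth $\theta:\R^d\to[0,1-1/q]$ such that $\oB(u+\theta w,\rho)\subset U$, $u+\theta w+w/q\in U$, and
\[
F(u+\theta w+w/q)=F(u+\theta w).
\]
\item[(ii)] If the kernel is $C^1$, there are a nonzero $w\in B(v-u,\delta)$ and a smooth $\theta:\R^d\to[0,1]$ such that $u+\theta w\in U$ and
\[
A_{u+\theta w}\,w=0 .
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:rolle}. Its idea is as follows. If $\theta$ oscillates rapidly among $0,1/q,\dots,1-1/q$ with equal weights, then a sum telescopes and
\begin{equation}\label{eq:idea}
q\,\big[F(u+\theta w+w/q)-F(u+\theta w)\big]\approx F(u+w)-F(u).
\end{equation}
At $w=v-u$ this says only that the left side is small. To obtain an exact zero, we regard both sides as functions of $w$, letting the base point $u+\theta w$ move with $w$. Both are compact perturbations of $W$. The right side has a zero of odd degree at $v-u$, and such a zero survives the approximation.

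\subsection{Global injectivity}

We call a continuous $\sigma:\R\to\R$ \emph{piecewise monotone} if a locally finite set divides $\R$ into intervals on each of which $\sigma$ is constant or strictly monotone. Examples are the identity, ReLU, leaky ReLU, GELU and the sine. Activations act on each component.

\begin{theorem}\label{thm:main}
Let $F$ be a Urysohn layer, $U$ an input set, and $\sigma$ piecewise monotone. Then $\sigma\circ F$ is injective on $U$ if and only if it is locally injective on $U$. In particular, if the kernel is $C^1$ and $A_u$ is injective for every $u\in U$, then $F$ is a diffeomorphism of $U$ onto an open subset of $X$.
\end{theorem}

Appendix~\ref{app:main} contains the proof. We apply Theorem~\ref{thm:rolle}(i) repeatedly. Each step at least halves the length of the chord and moves it by at most twice that length. The chords therefore converge uniformly to a single input, near which $F$ cannot be injective.

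\subsection{Inversion, bijectivity and elliptic systems}

The following corollaries are proved in Appendix~\ref{app:cor}. The first answers the question in the introduction.

\begin{corollary}\label{cor:source}
Let $D$ be a bounded interval and $n=1$. Let $F$ be given by \eqref{eq:source}, where $W\in C^1(\oD)$ is positive and $k$ has bounded continuous derivatives of orders $0$ to $3$. If $A_u:H^1(D)\to H^1(D)$ is injective for every $u\in C(\oD)$, then $F$ is injective on $C(\oD)$, and hence on $H^1(D)$.
\end{corollary}

Of the bijectivity assumed in \cite[Theorem 3]{furuya23}, only surjectivity is therefore an additional hypothesis. It does not follow from the others.

\begin{example}
Take $D=(0,1)$, $W=1$ and $k(x,y,s)=s^{-1}\arctan s-1$, so that $F(u)=u-\int_Du+\int_D\arctan u$. If $A_uw=0$, then $w$ is constant and $w\int_D(1+u^2)^{-1}=0$, so $w=0$. But $|\int_DF(u)|<\pi/2$ for every $u$, so $F$ is not onto.
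\end{example}

Theorem~\ref{thm:main} also applies in the usual $L^2$ setting of neural operators.

\begin{corollary}\label{cor:L2}
Let $F$ be a Urysohn layer whose kernel is continuous on $\oD\times\oD\times\R^n$, with $|f(x,y,s)|\le C(1+|s|^2)$. Let $\mathcal B$ be $L^2(D)^n$ or an open ball in it. If $F:\mathcal B\to L^2(D)^n$ is locally injective, then it is injective.
\end{corollary}

For polynomial kernels of finite rank, surjectivity is automatic as well. The corresponding statement in the plane is the real Jacobian conjecture, which Pinchuk \cite{pinchuk} disproved.

\begin{corollary}\label{cor:poly}
Let $F$ be a Urysohn layer with $f(x,y,s)=\sum_{j=1}^Ja_j(x)P_j(y,s)$, where $a_j\in X$ and each $P_j$ is a real polynomial in $s$ with coefficients in $C(\oD)$. If $A_u$ is injective for every $u\in X$, then $F$ is a diffeomorphism of $X$ onto $X$.
\end{corollary}

Green's functions give admissible kernels, which leads to a uniqueness theorem for forward models. It needs no growth, symmetry or cooperativity condition.

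\begin{corollary}\label{cor:pde}
Let $D$ be a bounded $C^2$ domain, $d<p<\infty$, and $Y=(W^{2,p}(D)\cap W_0^{1,p}(D))^n$. Let $h:\oD\times\R^n\to\R^n$ and $\partial_sh$ be continuous. Assume that for every $u\in Y$ the system $-\Delta w+\partial_sh(x,u)w=0$ has only the solution $w=0$ in $Y$. Then for every $g\in L^p(D)^n$ the system $-\Delta u+h(x,u)=g$ has at most one solution in $Y$.
\end{corollary}

\section{Stability and finite-grid implementation}\label{sec:stability}

We now turn to the quantitative form of injectivity, the lower Lipschitz bound. We treat it first in function space and then for the discretized layer.

\subsection{Stability in function space}

For a Urysohn layer with a $C^1$ kernel on a nonempty input set $U$, define
\[
\mloc(F)=\inf_{u\in U,\ w\in X\setminus\{0\}}\frac{\|A_uw\|_2}{\|w\|_2},
\qquad
\mglob(F)=\inf_{u,v\in U,\ u\ne v}\frac{\|F(v)-F(u)\|_2}{\|v-u\|_2}.
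\]

\begin{proposition}\label{prop:stability}
We have $\mglob(F)=\mloc(F)$. If this number $m$ is positive, then for every $w\in X$ there is $\varphi_w\in L^2(D)^n$ with $\|\varphi_w\|_2=\|w\|_2$ such that
\begin{equation}\label{eq:monotone}
\big(F(u+w)-F(u),\varphi_w\big)_{L^2}\ge m\|w\|_2^2\qquad\text{whenever }u,\,u+w\in U .
\end{equation}
\end{proposition}

We prove this in Appendix~\ref{app:stability}. With $\varphi_w=w$, inequality \eqref{eq:monotone} is the strong monotonicity used in \cite{furuya24}. That sufficient condition thus becomes necessary, with the same constant, once $w$ is replaced by a test function that depends on $w$ but not on $u$.

\subsection{Transfer to finite grids}

Let $W=I$ and $|D|=1$. For distinct points $x_1,\dots,x_N\in D$, the discretized layer is
\[
F_N:\Omega^N\to(\R^n)^N,\qquad F_N(u)_i=u_i+\frac1N\sum_{j=1}^Nf(x_i,x_j,u_j).
\]
We define $\mloc(F_N)$ and $\mglob(F_N)$ as above, on $\Omega^N$ and with the norm $\|u\|_N^2=N^{-1}\sum_i|u_i|^2$. Thus $\mloc(F_N)$ is the infimum of the least singular value of the Jacobian.

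Fix a Hilbert space $\cH$ of continuous functions on $\oD$ that contains the constants and satisfies $\|h\|_\infty\le\|h\|_\cH$. An example is $H^r(D)$ with $r>d/2$ on a Lipschitz domain, after scaling the norm. We assume that $f$ is a $C^1$ kernel with
\begin{equation}\label{eq:L}
\|\partial_sf(\cdot,y,s)\xi\|_{\cH^n}\le L|\xi|\qquad\text{for all }y\in D,\ s\in\Omega,\ \xi\in\R^n .
\end{equation}
No smoothness in $y$ and no equidistribution of the grid are required.

\begin{theorem}\label{thm:grid}
\begin{itemize}
\item[(i)] Under \eqref{eq:L}, for every grid,
\[
0\le\mloc(F_N)-\mglob(F_N)\le 8(1+L)^3\,\frac{\sqrt{\min(n,N)}}{N}.
\]
\item[(ii)] For every $n\ge2$, every $N\ge1$ and every grid, there are an open convex $\Omega$ and a $C^1$ kernel satisfying \eqref{eq:L} with $L=4\|1\|_\cH$ such that $F_N$ is not injective and
\[
\mloc(F_N)\ge\frac1{34}\,\frac{\sqrt{\min(n,N)}}{N}.
\]
\end{itemize}
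\end{theorem}

The proof is in Appendices~\ref{app:balance} and \ref{app:grid}. On a grid, the oscillating function $\theta$ becomes a choice of $N$ numbers. An independent random choice gives an error of order $N^{-1/2}$, and a balanced choice gives $\sqrt n/N$. For fixed $n$ and $L$, a lower bound of order $1/N$ on the singular values of the Jacobian therefore certifies global injectivity. For $n\ge2$, no smaller order does so uniformly over the class \eqref{eq:L} with $L\ge4\|1\|_\cH$.

\begin{remark}
The restriction $n\ge2$ in (ii) is necessary, by a standard argument. For $n=1$, column $j$ of the Jacobian depends only on $u_j$. The determinant of the Jacobian averaged over a segment is then an average of Jacobian determinants over a box in $\Omega^N$. If the Jacobian determinant never vanishes, then it has constant sign, and $F_N$ is injective.
\end{remark}

\section{Subnetworks and more general kernels: counterexamples}\label{sec:counter}

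The framework of \cite{furuya23} also includes layers that add channels, compositions of layers, and kernels that depend on $u(x)$. We show that Theorem~\ref{thm:main} fails in each of these cases.

\begin{example}\label{ex:expanding}
Let $D=(0,1)$ and define $F:C(\oD)\to C(\oD)^3$ by
\[
F(u)(x)=\Big(u(x)-\int_0^1u(y)\,dy,\ \int_0^x\cos u(y)\,dy,\ \int_0^x\sin u(y)\,dy\Big).
\]
This has the form \eqref{eq:layer} with $W=(1,0,0)^T$. If $A_uw=0$, then $w$ is constant and $w\sin u=w\cos u=0$, so $w=0$. As an injective compact perturbation of $W$, the operator $A_u$ is bounded below, and so $F$ is locally injective. Yet $F(0)=F(2\pi)$. The approximation \eqref{eq:idea} and the convexity behind Proposition~\ref{prop:stability} remain valid here. Only the degree argument is lost.
\end{example}

\begin{theorem}\label{thm:counter}
Let $D=(0,1)$ and $n=1$. Each of the following classes contains a map $G:X\to X$ whose derivative is invertible at every point but which is not injective.
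\begin{itemize}
\item[(i)] Compositions $G=F_2\circ F_1$ of two layers \eqref{eq:source} with $W=1$, whose kernels $k$ are smooth and bounded together with all their derivatives.
\item[(ii)] Layers $G(u)(x)=W(x)u(x)+\int_Dk(x,y,u(x),u(y))u(y)\,dy$, where $W>0$ and $k$ are smooth and $k$ is affine in $u(x)$.
\end{itemize}
\end{theorem}

Both maps are written out in Appendix~\ref{app:counter}. In (i) the first layer is injective, as Theorem~\ref{thm:main} requires, but its range is not an input set. The second layer is locally invertible on this range and identifies two of its points. The construction in (ii) embeds a variant of the planar example of Gale and Nikaido \cite{gale} in such a way that oscillating inputs cannot make the derivative singular.

\section{Discussion}

Invertible architectures are usually designed around a sufficient condition such as contractivity, which excludes many injective layers. For Urysohn layers, Theorem~\ref{thm:main} and Proposition~\ref{prop:stability} show that a local condition loses nothing. A lower bound for the linearization on a ball or box of inputs is exactly the stability constant on that same set. The bound still has to be verified at every input, and we make no claim that this is computationally easy.

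For a deep network the condition should be imposed layer by layer, each time on an input set containing the range of the preceding layers. By Theorem~\ref{thm:counter}(i), a nonsingular end-to-end derivative is not enough.

Two questions remain open. We do not know whether Corollary~\ref{cor:poly} holds for polynomial kernels of infinite rank, where only surjectivity is in doubt. Nor does Theorem~\ref{thm:counter}(ii) settle the special case of softmax attention.

\section{Conclusion}

A nonlinear integral layer with invertible pointwise part and a kernel depending on $u(y)$ is injective as soon as it is locally injective. This rests on the absence of atoms in the domain, and on a grid it survives up to a gap of order $\sqrt{\min(n,N)}/N$ in the stability constant. It does not survive a second layer, a dependence of the kernel on $u(x)$, or additional output channels.

\newpage
\appendix
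\part*{Appendix}

\section{Details of Section~\ref{sec:single}}

\subsection{Compactness and oscillation}

\begin{lemma}\label{lem:compact}
Let $g(x,y,s)$ be an admissible $\R^n$-valued kernel, where $s$ may range over an open subset of any $\R^m$, and let $Q$ be a compact part of that set. The map $a\mapsto\int_Dg(\cdot,y,a(y))\,dy$ from $C(\oD;Q)$ to $X$ has relatively compact range and is uniformly continuous.
\end{lemma}

\begin{proof}
Write $g_x=g(x,\cdot,\cdot)$ and $\|\psi\|=\int_D\max_{s\in Q}|\psi(y,s)|\,dy$. Every function in the range is bounded by $\max_x\|g_x\|$, and its values at $x$ and $x'$ differ by at most $\|g_x-g_{x'}\|$. The Arzel\`a--Ascoli theorem gives the first claim. For the second, let
\[
\omega_t(\psi)=\int_D\max\{|\psi(y,s)-\psi(y,s')|:\ s,s'\in Q,\ |s-s'|\le t\}\,dy .
\]
These seminorms are bounded by $2\|\psi\|$ and tend to zero as $t\to0$, by dominated convergence. They therefore tend to zero uniformly on the compact set $\{g_x:x\in\oD\}$.
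\end{proof}

For a $C^1$ kernel we also apply the lemma to $g(x,y,(s,\xi))=\partial_sf(x,y,s)\xi$. This shows that $A_u-W$ is compact and that $u\mapsto A_u$ is continuous in operator norm. By Fubini's theorem, $F(u+w)-F(u)=\int_0^1A_{u+\tau w}w\,d\tau$, so $F$ is continuously differentiable.

The next lemma is the standard approximation of a probability measure by rapid oscillations.

\begin{lemma}\label{lem:osc}
Let $\nu$ be a probability measure on a compact interval $I$. There are smooth functions $\theta_\ell:\R^d\to I$ such that
\[
\int_D\psi(y,\theta_\ell(y))\,dy\longrightarrow\int_D\int_I\psi(y,\tau)\,d\nu(\tau)\,dy
\qquad\text{for every }\psi\in L^1(D;C(I)).
\]
In particular, $\theta_\ell$ converges weak-$*$ in $L^\infty(D)$ to a constant.
\end{lemma}

\begin{proof}
Extend the quantile function of $\nu$ periodically and mollify it. This gives smooth $1$-periodic functions $\vartheta_m:\R\to I$ with $\int_0^1b(\vartheta_m(t))\,dt\to\int b\,d\nu$ for all $b\in C(I)$. For $a\in L^1(D)$ and fixed $m$, the Riemann--Lebesgue lemma for periodic functions gives
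\[
\lim_{k\to\infty}\int_Da(y)\,b(\vartheta_m(ky_1))\,dy=\int_Da\,dy\int_0^1b(\vartheta_m(t))\,dt .
\]
Countably many products $a(y)b(\tau)$ span a dense subspace of $L^1(D;C(I))$. A diagonal sequence $\theta_\ell(y)=\vartheta_\ell(k_\ell y_1)$ gives the claimed convergence for these products. It extends to all $\psi$ because the functionals involved have norm at most one.
\end{proof}

\begin{lemma}\label{lem:room}
Let $u,v\in U$. There is $\rho>0$ with the following two properties. The closed $2\rho$-neighborhood $Q$ of the convex hull of $u(\oD)\cup v(\oD)$ lies in $\Omega$. Whenever $\eta_\ell\in C(\oD;[0,1])$ converges weak-$*$ in $L^\infty(D)$ to a constant,
\[
\oB\big(u+\eta_\ell(v-u),2\rho\big)\subset U\qquad\text{for all large }\ell .
\]
\end{lemma}

\begin{proof}
Let $R_0=\max(\|u-u_*\|_2,\|v-u_*\|_2)$. The convex hull is a compact subset of $\Omega$, so we can choose $\rho$ with $Q\subset\Omega$ and $R_0+2\rho|D|^{1/2}<R$. All functions in the balls take values in $Q$. By pointwise convexity,
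\[
\|u+\eta_\ell(v-u)-u_*\|_2^2\le\int_D\big((1-\eta_\ell)|u-u_*|^2+\eta_\ell|v-u_*|^2\big)\,dy ,
\]
and the right side has a limit that is at most $R_0^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rolle}}\label{app:rolle}

We use the following facts about the Leray--Schauder degree of a compact perturbation of the identity on a ball \cite[Chapter 2]{deimling}. It is invariant under compact homotopies without zeros on the boundary. If it is nonzero, the map has a zero. If the ball is centered at the origin and the map is odd and has no zero on the boundary, the degree is odd (Borsuk's theorem).

\begin{proof}
Multiplication by $W(x)^{-1}$ preserves the hypotheses and the conclusions, so we assume that $W$ is the identity. Take $\rho$ and $Q$ from Lemma~\ref{lem:room} and put $w_0=v-u$. We may decrease $\delta$ so that $\delta<\min(\rho,\|w_0\|_\infty)$ and $F$ is injective on $\oB(v,\delta)$. Let $B=B(w_0,\delta)$. Then $0\notin\oB$, and
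\begin{equation}\label{eq:inQ}
u(y)+\tau w(y)\in Q\qquad\text{for all }w\in\oB,\ \tau\in[0,1],\ y\in\oD .
\end{equation}

\emph{Step 1: a zero of odd degree.} Define $T:\oB\to X$ by $T(w)=K(u+w)-K(u)$. Then
\[
w+T(w)=F(u+w)-F(u)=F(u+w)-F(v),
\]
which vanishes in $\oB$ only at $w_0$. For $\|z\|_\infty\le\delta$ and $t\in[0,1]$, consider the classical homotopy
\[
H_t(z)=F\Big(v+\frac{z}{1+t}\Big)-F\Big(v-\frac{tz}{1+t}\Big).
\]
By Lemma~\ref{lem:compact}, $H_t(z)-z$ is a compact continuous map of $(t,z)$. By injectivity, $H_t(z)\ne0$ for $z\ne0$. Since $H_0(z)=(\mathrm{Id}+T)(w_0+z)$ and $H_1$ is odd, $\deg(\mathrm{Id}+T,B,0)$ is odd.

\emph{Step 2: oscillating approximations.} For (i), take $\theta_\ell$ from Lemma~\ref{lem:osc} with $I=[0,1-1/q]$ and $\nu$ uniform on $\{0,1/q,\dots,1-1/q\}$, and set
\[
T_\ell(w)=q\,\big[K(u+\theta_\ell w+w/q)-K(u+\theta_\ell w)\big].
\]
For (ii), take $I=[0,1]$ with Lebesgue measure, and set
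\[
T_\ell(w)=\int_D\partial_sf\big(\cdot,y,u(y)+\theta_\ell(y)w(y)\big)\,w(y)\,dy .
\]
In both cases we claim:
\begin{itemize}
\item[(a)] $T$ and all $T_\ell$ map $\oB$ into one compact subset of $X$;
\item[(b)] the maps $T_\ell$ are uniformly equicontinuous on $\oB$;
\item[(c)] $T_\ell(w)\to T(w)$ in $X$ for each $w\in\oB$.
\end{itemize}
Claims (a) and (b) follow from Lemma~\ref{lem:compact} and \eqref{eq:inQ}, because multiplication by a $[0,1]$-valued function does not increase $\|\cdot\|_\infty$. For (c), fix $w$ and $x$, and write $\phi(y,\tau)=f(x,y,u(y)+\tau w(y))$. By Lemma~\ref{lem:osc}, $T_\ell(w)(x)$ converges to
\[
\int_D\sum_{j=0}^{q-1}\Big[\phi\Big(y,\frac{j+1}q\Big)-\phi\Big(y,\frac jq\Big)\Big]dy
\quad\text{in case (i)},\qquad
\int_D\int_0^1\partial_\tau\phi(y,\tau)\,d\tau\,dy
\quad\text{in case (ii)}.
\]
Both limits equal $\int_D[\phi(y,1)-\phi(y,0)]\,dy=T(w)(x)$. By (a), this pointwise convergence in $x$ is uniform.

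\emph{Step 3: the zero persists.} We show that for large $\ell$ the homotopy $\mathrm{Id}+(1-t)T+tT_\ell$ has no zero on $\partial B$. Otherwise, along a subsequence, there are $w_\ell\in\partial B$ and $t_\ell\in[0,1]$ with
\[
w_\ell=-(1-t_\ell)T(w_\ell)-t_\ell T_\ell(w_\ell).
\]
By (a) we may assume that $w_\ell\to w\in\partial B$. By (b) and (c), $T_\ell(w_\ell)\to T(w)$. Hence $w+T(w)=0$, contrary to Step 1. Thus $\deg(\mathrm{Id}+T_\ell,B,0)$ is odd for all large $\ell$, and there is $w\in B$ with $w+T_\ell(w)=0$. With $\theta=\theta_\ell$ this equation reads
\[
q\,\big[F(u+\theta w+w/q)-F(u+\theta w)\big]=0\quad\text{in case (i)},\qquad
A_{u+\theta w}w=0\quad\text{in case (ii)}.
\]
Finally, apply Lemma~\ref{lem:room} to $\eta_\ell=\theta_\ell$, and in case (i) also to $\eta_\ell=\theta_\ell+1/q$. Since $\|w-w_0\|_\infty<\rho$, the required inclusions in $U$ hold when $\ell$ is large.
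\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Only one implication needs proof. Let $\sigma\circ F$ be locally injective on $U$. Then so is $F$.

\emph{Step 1: $F$ is injective.} Suppose that $F(u_0)=F(v_0)$ with $u_0\ne v_0$ in $U$, and let $\rho$ be given by Theorem~\ref{thm:rolle} for this pair. Apply part (i) with $\delta=1$ and $q$ so large that $(\|v_0-u_0\|_\infty+1)/q\le\rho/4$. We obtain $u_1,v_1\in U$ with
\[
F(u_1)=F(v_1),\qquad 0<\|v_1-u_1\|_\infty\le\rho/4,\qquad\oB(u_1,\rho)\subset U .
\]
Given distinct $u_j,v_j\in U$ with $F(u_j)=F(v_j)$, put $d_j=\|v_j-u_j\|_\infty$ and apply part (i) with $q=4$ and $\delta=d_j$. The resulting $w$ satisfies $0<\|w\|_\infty<2d_j$. The points $u_{j+1}=u_j+\theta w$ and $v_{j+1}=u_{j+1}+w/4$ lie in $U$ and satisfy
\[
F(u_{j+1})=F(v_{j+1}),\qquad 0<d_{j+1}\le d_j/2,\qquad\|u_{j+1}-u_j\|_\infty\le2d_j .
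\]
Since $\sum_{j\ge1}2d_j\le4d_1\le\rho$, both sequences converge to one point of $\oB(u_1,\rho)\subset U$. The map $F$ is not injective on any neighborhood of this point, which is a contradiction.

By Schauder's invariance of domain theorem \cite[Chapter 2]{deimling}, an injective compact perturbation of the identity on an open set is an open map. Applied locally to $W^{-1}F$, it shows that $F$ is a homeomorphism of $U$ onto an open set. If the kernel is $C^1$ and every $A_u$ is injective, then $F$ is a local diffeomorphism, and the last assertion of the theorem follows.

\emph{Step 2: the activation.} Suppose that $\sigma\circ F(u)=\sigma\circ F(v)$ with $u\ne v$. By Step 1 there are a component $i$ and a point $x_0$ with $F(u)_i(x_0)\ne F(v)_i(x_0)$, and $\sigma$ takes the same value at these two numbers. Between them there is therefore a number $c$ such that $\sigma$ is either constant near $c$, or strictly monotone in opposite senses on the two sides of $c$. In both cases there are continuous $\alpha,\beta:[0,1]\to\R$ with
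\[
\alpha(0)=\beta(0)=0,\qquad\alpha(t)\ne\beta(t)\ \text{ for }t>0,\qquad\sigma(c+\alpha(t))=\sigma(c+\beta(t)).
\]
Since $F(U)$ is connected, it contains a function $g$ with $g_i(x_0)=c$. Since it is open, we can arrange that $g_i=c$ on a neighborhood of $x_0$ in $\oD$. Let $\chi\in C(\oD;[0,1])$ be nonzero and supported in that neighborhood. For small $\varepsilon>0$, adding $\alpha(\varepsilon\chi)$ or $\beta(\varepsilon\chi)$ to $g_i$ gives two distinct elements of $F(U)$ with the same image under $\sigma$. Both tend to $g$ as $\varepsilon\to0$. As $F^{-1}$ is continuous, this contradicts the local injectivity of $\sigma\circ F$ at $F^{-1}(g)$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:source}--\ref{cor:pde}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
The function $f=k(x,y,s)s$ is a $C^1$ kernel. If $u,w\in X$ and $A_uw=0$, then $w=-W^{-1}\int_D\partial_sf(\cdot,y,u(y))w(y)\,dy$ belongs to $C^1(\oD)\subset H^1(D)$, so $w=0$. Now apply Theorem~\ref{thm:main} with $U=X$.
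\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:L2}]
By dominated convergence, $K$ maps $L^2(D)^n$ into $X$. If $u,v\in\mathcal B$ and $F(u)=F(v)$, then $w=v-u=W^{-1}(K(u)-K(v))$ therefore lies in $X$. Again by dominated convergence, the kernel $f(x,y,u(y)+s)$ is admissible. It defines the Urysohn layer $\widetilde F(z)=F(u+z)-Wu$ on the input set $\{z\in X:u+z\in\mathcal B\}$. This layer is locally injective, because $X$ embeds continuously in $L^2(D)^n$. Since $\widetilde F(0)=\widetilde F(w)$, Theorem~\ref{thm:main} gives $w=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
By Theorem~\ref{thm:main} it remains to prove surjectivity. Fix $g\in X$, and let $V$ be the span of $W^{-1}a_1,\dots,W^{-1}a_J$. The map
\[
z\longmapsto W^{-1}\big(F(W^{-1}g+z)-g\big)=z+W^{-1}K(W^{-1}g+z)
\]
is an injective polynomial map of $V$ to itself. An injective polynomial map of a finite-dimensional real vector space to itself is onto \cite{bbr}. It therefore has a zero $z$, and $F(W^{-1}g+z)=g$.
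\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pde}]
The operator $-\Delta:W^{2,p}\cap W_0^{1,p}\to L^p$ has a bounded inverse $\Gamma$ \cite[Theorem 9.15]{gt}. Since $p>d$, the image of the unit ball of $L^p$ under $\Gamma$ is bounded and equicontinuous in $C(\oD)$. Hence $\Gamma a(x)=\int_D\gamma(x,y)a(y)\,dy$, where $x\mapsto\gamma(x,\cdot)$ is continuous from $\oD$ to $L^{p'}(D)\subset L^1(D)$. So $\gamma(x,y)h(y,s)$ is a $C^1$ kernel, and $F(u)=u+\Gamma h(\cdot,u)$ is a Urysohn layer on $X\supset Y$.

A null vector of $A_u$ satisfies $w=-\Gamma(\partial_sh(\cdot,u)w)$, so it lies in $Y$ and solves the linearized system. Thus $A_u$ is injective for every $u\in Y$. Suppose that $u\ne v$ are two solutions. Then $F(u)=F(v)$, and $F$ is injective near $v$. Theorem~\ref{thm:rolle}(ii) gives $w\ne0$ and a smooth $\theta$ with $A_{u+\theta w}w=0$. Then $w\in Y$, hence $u+\theta w\in Y$, which is a contradiction.
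\end{proof}

\section{Details of Section~\ref{sec:stability}}

\subsection{Proof of Proposition~\ref{prop:stability}}\label{app:stability}

\begin{proof}
Difference quotients give $\mglob\le\mloc$. Fix a nonzero $w\in X$, and let $S$ be the closure of $\{A_uw:u\in U\}$ in $L^2(D)^n$. We claim that $S$ is convex. Let $u,v\in U$ and $t\in[0,1]$, and take $\theta_\ell$ from Lemma~\ref{lem:osc} for the measure on $[0,1]$ with mass $1-t$ at $0$ and mass $t$ at $1$. By Lemma~\ref{lem:room}, $u_\ell=u+\theta_\ell(v-u)\in U$ for large $\ell$. By Lemma~\ref{lem:osc}, $A_{u_\ell}w\to(1-t)A_uw+tA_vw$ pointwise, and by Lemma~\ref{lem:compact} the convergence is uniform. This proves the claim.

If $u,u+w\in U$, it follows that $F(u+w)-F(u)=\int_0^1A_{u+\tau w}w\,d\tau\in S$. Every element of $S$ has norm at least $\mloc\|w\|_2$, so $\mglob\ge\mloc$. Now let $m>0$, and let $z$ be the element of $S$ of least norm. Then $(z',z)_{L^2}\ge\|z\|_2^2$ for all $z'\in S$, and $\varphi_w=\|w\|_2\,z/\|z\|_2$ satisfies \eqref{eq:monotone}. For $w=0$ take $\varphi_w=0$.
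\end{proof}

\subsection{A balancing lemma}\label{app:balance}

For sets of the form $S_j=\{\pm\xi_j\}$ the following bound is due to Banaszczyk \cite{banaszczyk}, with a better constant. We prove the form we need by iterated randomized rounding.

\begin{lemma}\label{lem:balance}
Let $T:H\to H'$ be a linear map between finite-dimensional Hilbert spaces. Let $S_1,\dots,S_N$ be subsets of the closed unit ball of $H$, each containing $0$ in its convex hull. Then there are $\xi_j\in S_j$ with $\|T\sum_j\xi_j\|^2\le8\|T\|_{\mathrm{HS}}^2$.
\end{lemma}

\begin{proof}
We may assume that the $S_j$ are finite. Let $\Pi$ be the polytope of tuples $p=(p_1,\dots,p_N)$, where $p_j$ is a probability vector on $S_j$, with the Euclidean norm $|\cdot|$. Define the linear map $Vp=\sum_j\sum_{\xi\in S_j}p_j(\xi)\xi$, and choose $p^0\in\Pi$ with $Vp^0=0$. Write $s_1\ge s_2\ge\cdots$ for singular values, continued by zeros, and put $\gamma_k=4s_{\lceil k/2\rceil}(T)^2$.

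Consider a face of $\Pi$ of dimension $k\ge1$, with direction space $E$. At a point of this face at most $k$ of the $p_j$ are not point masses, and at most $2k$ coordinates vary on the face. Hence $\|V|_E\|_{\mathrm{HS}}^2\le2k$, and $s_m(V|_E)\le2$ for $m=\lceil k/2\rceil$. Since $2m-1\le k$, the inequality $s_{2m-1}(AB)\le s_m(A)s_m(B)$ gives $s_k(TV|_E)^2\le\gamma_k$. So $E$ contains a unit vector $e$ with $\|TVe\|^2\le\gamma_k$.

Start at $p^0$. If the current point is not a vertex, take the face that contains it in its relative interior, and the line through the point in the direction $e$ of that face. Move to one of the two points where this line leaves the face, with probabilities that make the mean step zero. The dimension of the face drops at each step, so after a bounded number of steps this martingale stops at a vertex $p^*$.

Let $\Delta_i$ be the $i$-th step and $k_i$ the dimension of the face in which it is taken. Let $p^{(k)}$ be the first position that lies in a face of dimension at most $k$. By orthogonality of martingale increments,
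\[
\mathbb E\sum_{i:\,k_i\le k}|\Delta_i|^2=\mathbb E\big(|p^*|^2-|p^{(k)}|^2\big)=\mathbb E\sum_j\big(1-|p_j^{(k)}|^2\big)\le k .
\]
The sequence $\gamma_k$ is nonincreasing and eventually zero. Using orthogonality again,
\[
\mathbb E\|TVp^*\|^2\le\mathbb E\sum_i\gamma_{k_i}|\Delta_i|^2
=\sum_{k\ge1}(\gamma_k-\gamma_{k+1})\,\mathbb E\sum_{i:\,k_i\le k}|\Delta_i|^2
\le\sum_{k\ge1}\gamma_k=8\|T\|_{\mathrm{HS}}^2 .
\]
A vertex of $\Pi$ selects one element from each $S_j$, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:grid}}\label{app:grid}

\begin{proof}[Proof of (i)]
Difference quotients give the first inequality. Fix distinct $u,v\in\Omega^N$. For $\theta\in[0,1]^N$, let $A_\theta$ be the Jacobian of $F_N$ at the point $(u_j+\theta_j(v_j-u_j))_j\in\Omega^N$, and let $\bar A=I+J$ be its average over $\theta$. The $j$-th block column of $A_\theta$ depends only on $\theta_j$. So $\bar A$ is also the average along the diagonal of the cube, and
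\[
F_N(v)-F_N(u)=\bar A(v-u).
\]
Let $\lambda$ be the least singular value of $\bar A$. It suffices to bound $\mloc(F_N)-\lambda$ by the right side in (i). Choose $w$ with $\|w\|_N=1$ and $\bar A^*\bar Aw=\lambda^2w$.

Let $T:\cH^n\to((\R^n)^N,\|\cdot\|_N)$ be evaluation on the grid. Point evaluations on $\cH$ have norm at most one, so $\|T\|\le1$ and $\|T\|_{\mathrm{HS}}^2\le n$. Let $H=(\ker T)^\perp$, and let $\eta_j(\tau)$ be the orthogonal projection onto $H$ of $\partial_sf(\cdot,x_j,u_j+\tau(v_j-u_j))w_j$. Then $\|\eta_j(\tau)\|\le L|w_j|$. The curve $\eta_j$ is continuous, because $T\eta_j$ is continuous and $T$ is injective on the finite-dimensional space $H$. With $\xi_j(\tau)=\eta_j(\tau)-\int_0^1\eta_j$, we have
\begin{equation}\label{eq:fluct}
A_\theta w=\bar Aw+\frac1N\,T\sum_{j=1}^N\xi_j(\theta_j),\qquad\|\bar Aw\|_N=\lambda .
\end{equation}

If the $\theta_j$ are independent and uniform, the summands are independent and centered. Hence
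\[
\mloc(F_N)^2\le\mathbb E\|A_\theta w\|_N^2\le\lambda^2+\frac{L^2}{N^2}\sum_j|w_j|^2=\lambda^2+\frac{L^2}N .
\]
This gives $\mloc(F_N)\le\lambda+L/\sqrt N$, which suffices if $n\ge N$. If $\lambda\ge1/2$, it gives $\mloc(F_N)\le\lambda+L^2/N$, which also suffices.

Now let $n<N$ and $\lambda<1/2$. The $n\times n$ blocks of $J$ have norm at most $L/N$, so $|(Jz)_i|$ and $|(J^*z)_i|$ are at most $L\|z\|_N$ for all $z$ and $i$. From $(1-\lambda^2)w=-(J+J^*+J^*J)w$ we obtain
\[
\max_j|w_j|\le\tfrac43L(2+L).
\]
Thus the sets $S_j=\xi_j([0,1])$ lie in the ball of radius $\frac83L^2(2+L)$ in $H$. Each contains $0$ in its convex hull, since it is compact and $\xi_j$ has mean zero. By Lemma~\ref{lem:balance} and \eqref{eq:fluct}, there is $\theta$ with
\[
\mloc(F_N)\le\|A_\theta w\|_N\le\lambda+\frac{\sqrt{8n}}N\cdot\frac83L^2(2+L)\le\lambda+8(1+L)^3\frac{\sqrt n}N .\qedhere
\]
\end{proof}

\begin{proof}[Proof of (ii)]
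Let $r=1$ if $n=2$, and $r=\min(N,\lfloor(n-1)/2\rfloor)$ if $n\ge3$. Then $r\ge\min(n,N)/4$. Put $\varepsilon=\sqrt r/N\le1$. We first construct $\Omega$ and smooth maps $p_1,\dots,p_N:\Omega\to\R^n$ such that
\begin{itemize}
\item[(a)] $\Omega$ and all $p_j$ are invariant under a common nonzero translation;
\item[(b)] $\|Dp_j\|\le3$ on $\Omega$;
\item[(c)] for every $u\in\Omega^N$, the matrix $M=N^{-1}\sum_jDp_j(u_j)$ has least singular value at least $\varepsilon/4$.
\end{itemize}
For $n=2$, take $\Omega=\{z\in\mathbb C:|\operatorname{Re}z|<1\}$, $p_1(z)=e^z$, and $p_j=0$ for $j>1$.

For $n\ge3$, write $s=(t,\zeta,\omega)\in\R\times\mathbb C^r\times\R^{n-1-2r}$ and take $\Omega=\{|\zeta|<1/(2\sqrt r)\}$. Let $\mathbf e_1,\dots,\mathbf e_r$ be the standard basis of $\mathbb C^r$, and let a dot denote the real inner product. Set
\[
p_j(s)=\big(-\zeta\cdot(ie^{it}\mathbf e_j),\ \varepsilon\zeta+e^{it}\mathbf e_j,\ \omega\big)\quad(j\le r),
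\qquad
p_j(s)=(0,\varepsilon\zeta,\omega)\quad(j>r).
\]
These maps are $2\pi$-periodic in $t$. Each $Dp_j$ is the sum of a diagonal matrix and a skew-symmetric matrix, both of norm at most one, so (b) holds. The matrix $M$ is the identity in $\omega$, and in $(t,\zeta)$ it equals
\[
\begin{pmatrix}\alpha&-b^T\\ b&\varepsilon I\end{pmatrix},\qquad
b=\frac1N\sum_{j\le r}ie^{it_j}\mathbf e_j,\qquad|b|=\varepsilon,\qquad|\alpha|\le\frac rN\cdot\frac1{2\sqrt r}=\frac\varepsilon2 .
\]
On the plane spanned by the $t$-axis and $b$, this is $\varepsilon$ times the matrix $\left(\begin{smallmatrix}\alpha/\varepsilon&-1\\1&1\end{smallmatrix}\right)$, whose determinant is at least $1/2$ and whose norm is at most $2$. On the orthogonal complement it is $\varepsilon I$. This proves (c).

Take a continuous nonnegative partition of unity $\chi_1,\dots,\chi_N$ on $\oD$ with $\chi_j(x_j)=1$, and let $f(x,y,s)=\sum_j\chi_j(y)p_j(s)-s$. By (b), condition \eqref{eq:L} holds with $L=4\|1\|_\cH$. With a bar denoting the mean over the grid,
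\[
F_N(u)_i=u_i-\bar u+\frac1N\sum_jp_j(u_j).
\]
By (a), $F_N$ is not injective. Write $w_i=w_i^\circ+\bar w$. Then
\[
(DF_N(u)w)_i=w_i^\circ+\Big(M\bar w+\frac1N\sum_jDp_j(u_j)w_j^\circ\Big),
\]
which is an orthogonal decomposition into a part of mean zero and a constant part. Let $\kappa=\|DF_N(u)w\|_N$. Then $\|w^\circ\|_N\le\kappa$, and $|M\bar w|\le4\kappa$ by (b). By (c), $\|w\|_N\le\kappa+16\kappa/\varepsilon\le17\kappa/\varepsilon$. Therefore
\[
\mloc(F_N)\ge\frac\varepsilon{17}\ge\frac{\sqrt{\min(n,N)}}{34N}.\qedhere
\]
\end{proof}

\section{Details of Section~\ref{sec:counter}}\label{app:counter}

Choose smooth functions $e_1,e_2,e_3:[0,1]\to[0,1]$ with disjoint supports, and smooth probability densities $\mu_1,\mu_2,\mu_3$ with $e_i=1$ on the support of $\mu_i$. Write $\av{h}_i=\int_Dh\mu_i\,dy$. Each derivative below is the sum of an invertible multiplication operator and an operator of finite rank, so it is invertible if it is injective.

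\subsection{Proof of Theorem~\ref{thm:counter}(i)}

\begin{proof}
Let
\[
\phi(s)=\frac{\log(1+e^{100s})}{100},\qquad P(s)=\frac{\sin4\pi s}{4\pi},\qquad a(s)=P'(s)-\frac14 .
\]
Then $\phi$ maps $\R$ onto $(0,\infty)$, with $\phi'>0$ and $\phi(s)>s$. Let $Q$ be a smooth even convex function such that $Q'(s)=s$ on $[-2,2]$, $|Q'|\le3$, and $Q''$ has compact support. With $S(u)=\av{\phi(u)}_2+\av{\phi(u)}_3$, define
\begin{align*}
F_1(u)&=u+e_2\big(\av{a(u)}_1-25S(u)\big)+e_3\big(S(u)-\av u_3\big),\\
F_2(g)&=g+e_1\av g_2+e_2\big(\av{P(g)}_1+\av{Q(g)}_2-\av g_2\big).
\end{align*}
These are Urysohn layers for which $\partial_sf$ and all its derivatives are bounded. Writing $f(x,y,s)=f(x,y,0)+k(x,y,s)s$ with $k=\int_0^1(\partial_sf)(x,y,\tau s)\,d\tau$, we see that they have the required form up to smooth biases. The biases are removed by passing to $F_1-b$ and $F_2(\cdot+b)-F_2(b)$, where $b=F_1(0)$. This preserves the bounds on the kernels and changes $F_2\circ F_1$ only by a fixed function.

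\emph{The derivative of $F_1$.} Suppose that $DF_1(u)w=0$. Then $w=c_2e_2+c_3e_3$ for constants $c_2,c_3$. Applying $\av\cdot_3$ to the equation gives $DS(u)w=0$. Applying $\av\cdot_2$ then gives $c_2=0$. Finally $DS(u)w=c_3\av{\phi'(u)}_3=0$, so $w=0$.

\emph{The derivative of $F_2$ on the range of $F_1$.} Let $g=F_1(u)$. On the support of $\mu_1$ we have $g=u$. Put $\bar a=\av{a(u)}_1=\av{P'(g)}_1-\frac14$, so that $|\bar a|\le\frac54$. On the support of $\mu_2$ we have $g=u+\bar a-25S(u)$. At points of this support where $g>\bar a$,
\[
\phi(u)>u>25S(u)>25\av{\phi(u)}_2 .
\]
By Markov's inequality these points have $\mu_2$-measure at most $1/25$. At the other points $Q'(g)\le Q'(\bar a)=\bar a$. Hence
\begin{equation}\label{eq:range}
\av{Q'(g)}_2\le\bar a+\frac{3-\bar a}{25}<\bar a+\frac14=\av{P'(g)}_1 .
\end{equation}
If $DF_2(g)w=0$, then $w=c_1e_1+c_2e_2$. Applying $\av\cdot_1$ and $\av\cdot_2$ gives
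\[
c_1+c_2=0,\qquad c_1\av{P'(g)}_1+c_2\av{Q'(g)}_2=0 .
\]
By \eqref{eq:range}, $w=0$. Thus $F_2\circ F_1$ has an invertible derivative everywhere.

\emph{Failure of injectivity.} Let $r_+=-1$ and $r_-=0$. Since $\phi(r_\pm)\le(\log2)/100<1/100$, there are $s_\pm\in\R$ with $\phi(r_\pm)+\phi(s_\pm)=1/100$. Put $u_\pm=\pm\frac12e_1+r_\pm e_2+s_\pm e_3$. Then $S(u_\pm)=1/100$ and $a(\pm\frac12)=\frac34$, so
\[
F_1(u_\pm)=\pm\tfrac12(e_1-e_2)+\tfrac1{100}e_3 .
\]
Since $P(\pm\frac12)=0$ and $Q$ is even, $F_2(F_1(u_\pm))=Q(\frac12)e_2+\frac1{100}e_3$ for both signs.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:counter}(ii)}

\begin{proof}
Let $\psi(s)=1/(1+2e^{-s})$, so that $0<\psi<1$, $\psi'>0$ and $\psi(0)=\frac13$. Put
\[
Z(u)=\tfrac12\av{u^2}_1-\av{\psi(u)}_3>-1
\]
and define
\[
G(u)=u-e_1\av u_2+e_2\Big(Z(u)\,u-\av u_2-\tfrac16\av{u^3}_1\Big)+e_3\Big(Z(u)+\tfrac13-\av u_3\Big).
\]
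The function $(\psi(s)-\frac13)/s$ is smooth. So $Z(u)+\frac13$ is the integral of $u(y)$ against a smooth function of $(y,u(y))$, and $G$ has the required form with $W=1-e_2/3$.

\emph{The derivative.} Write $Z=Z(u)$ and $\dot Z=\av{uw}_1-\av{\psi'(u)w}_3$. Then
\[
DG(u)w=(1+Ze_2)w-e_1\av w_2+e_2\Big(\dot Zu-\av w_2-\tfrac12\av{u^2w}_1\Big)+e_3\big(\dot Z-\av w_3\big),
\]
and $1+Ze_2>0$ on $[0,1]$. Suppose that $DG(u)w=0$. Applying $\av\cdot_3$ gives $\dot Z=0$. Hence $(1+Ze_2)w$ is a linear combination of $e_1,e_2,e_3$. In particular $w$ equals a constant $c_i$ on the support of $\mu_i$, and $w=0$ if all $c_i$ vanish. Applying $\av\cdot_1$ gives $c_1=c_2$. Applying $\av\cdot_2$ gives
\[
0=c_1\Big(Z-\tfrac12\av{u^2}_1\Big)=-c_1\av{\psi(u)}_3 ,
\]
so $c_1=c_2=0$. Finally $\dot Z=-c_3\av{\psi'(u)}_3=0$, so $w=0$.

\emph{Failure of injectivity.} Let $u=e_1+7e_2/(6+e_2)$. This function equals $1$, $1$ and $0$ on the supports of $\mu_1$, $\mu_2$ and $\mu_3$, so $Z(\pm u)=\frac16$. Since $(1+e_2/6)u=e_1+\frac76e_2$, we obtain $G(u)=G(-u)=\frac12e_3$.
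\end{proof}

\end{document}
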